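# GENERIC CONVERGENCE OF EM-TYPE ALGORITHMS WITH NON-CONVEX, BOUNDARY-REGULAR PENALTIES FOR POISSON IMAGE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. EM-Type algorithms reconstruct an image from Poisson data by alternating an expectation maximization (EM) step with a denoising step. For a non-convex penalty, Yan, Bui, Cong and Vese obtained a subsequence converging to a local minimum, under an assumption that makes every fixed point a local minimum. We replace that assumption by a regularity condition on the boundary of the nonnegative orthant. Elsewhere the penalty need only be lower semicontinuous and bounded below. The results hold for almost every linear perturbation of the objective and, in two settings, for the unperturbed objective with almost every system matrix. With globally solved denoising steps, the whole sequence converges geometrically to a stationary point, even if pixels tend to zero. With summable, slowly decaying random errors in these steps, the limit is almost surely a strong local minimum. For a $C^2$ penalty, a random initial image can replace the errors. Three examples show the role of the hypotheses.

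*2020 Mathematics Subject Classification.* Primary: 90C26, 94A08; Secondary: 49J52, 92C55.

*Key words and phrases.* Expectation maximization, Poisson noise, non-convex regularization, saddle point avoidance, generic nondegeneracy.

## 1. Introduction.

In emission tomography, fluorescence microscopy and astronomy, an image has to be recovered from photon counts. The counts $y_1,\dots,y_M$ are modeled as independent Poisson variables with means $(Ax)_i$, where $x\in\mathbf R^N_+$ is the image and $A$ is a nonnegative matrix, often with a large kernel. A prior proportional to $\exp(-\beta J(x))$, with $\beta>0$, leads to the problem

$$\underset{x\ge0}{\text{minimize}}\quad \beta J(x)+\sum_i\big((Ax)_i-y_i\log (Ax)_i\big).\tag{1}$$

Edge-preserving penalties $J$ are usually nonsmooth and often non-convex. Solutions typically have zero pixels.

Yan, Bui, Cong and Vese [18] solve (1) by following each EM step [16] with a weighted Poisson denoising step. Their main result, [18, Theorem 3.5], gives convergence to a global minimum for convex $J$. For non-convex $J$, it gives a subsequence converging to a local minimum under their Assumption 1. By [18, Theorem 3.4], that assumption makes every fixed point of the algorithm a local minimum, so it rules out saddle points in advance. No rate is given.

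In this paper saddle points are allowed. We assume that $J$ is lower semicontinuous, bounded below, and regular at images with a zero pixel (Assumption A). This covers total variation (TV), the Mumford-Shah TV penalty used in [18], and the $\ell_p$ and Potts penalties on the gradient. We also assume that every pixel is seen by a detector with a positive count. Outside a null set of problem parameters, Theorem 3.1 gives three conclusions.

1. From every positive initial image, the whole sequence converges geometrically to a stationary point.
2. If the denoising steps contain summable, slowly decaying random errors, the limit is almost surely a local minimum with quadratic growth.
3. If $J$ is $C^2$, the exact algorithm reaches such a minimum from almost every initial image.

The parameter can always be a linear term added to (1). It can also be $A$ itself, with no term added and with $y$ and $\beta$ fixed. This is possible when every pixel is also seen by a detector with zero count, or when $M\ge2$, $A$ is positive and $J$ decreases at first order as a nonconstant image is scaled down.

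Related convergence results are due to Modrzyk et al. [11], Adly et al. [1] and Chen et al. [4]. Saddle point avoidance for other algorithms is studied by Lee et al. [10], Davis et al. [6, 7] and Bianchi et al. [2]. We compare these works with ours after stating the algorithm.

Section 2 describes the iteration. Section 3 contains the theorem and its proof. Section 4 gives three counterexamples concerning the hypotheses, and section 5 concludes.

## 2. The EM-Type Iteration.

Products, quotients, logarithms and inequalities of vectors are componentwise. The norm is Euclidean, and $\mathbf 1_Z$ is the indicator vector of an index set $Z$. We say that pixel $j$ lies on ray $i$ if $A_{ij}>0$. Let $\mathcal I=\{i:y_i>0\}$. Throughout, every ray in $\mathcal I$ contains a pixel, and every pixel lies on a ray in $\mathcal I$.

Put $H=\beta J$ on $\mathbf R^N_+$ and $H=+\infty$ elsewhere. For a vector $c>0$, define on $\Omega=\{x:(Ax)_i>0\text{ for }i\in\mathcal I\}$

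$$\ell(x)=\sum_{i\in\mathcal I}y_i\log(Ax)_i,\quad r=\nabla\ell,\quad e(x)=x\,r(x),\quad f(x)=c\cdot x-\ell(x),\quad E=H+f,$$

and let $E=+\infty$ outside $\Omega$. Then $r>0$ and $\sum_je_j(x)=Y:=\sum_iy_i$. Problem (1) is the minimization of $E$ for $c=s:=A^T\mathbf 1$. For $x'\in\Omega\cap\mathbf R^N_+$, set

$$Q(x\,|\,x')=H(x)+c\cdot x-\sum_{j:\,x'_j>0}e_j(x')\log x_j .$$

**Algorithm 1** (EM-Type algorithm with errors $\varepsilon^k$).

> **Input:** $x^0>0$.
> **For** $k=0,1,\dots$, choose $x^{k+1}\in\operatorname{argmin}_x\ Q(x\,|\,x^k)+\varepsilon^k\cdot x$.

A *run* is a sequence produced in this way with $c+\varepsilon^k>0$ and $\sum_k\|\varepsilon^k\|<\infty$. Ties may be broken arbitrarily. A run is *exact* if all $\varepsilon^k=0$. For $c=s$, exact runs are those of [18, Algorithm 1], whose EM image is $e(x^k)/s$. As there, the denoising step is a global minimization, and $-\varepsilon^k$ is the residual left in its optimality condition. A *fixed point* is an $x\in\operatorname{dom}E$ that minimizes $Q(\cdot\,|\,x)$.

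Modrzyk et al. [11] study the same iteration and prove an $O(1/k)$ rate in function values for convex $J$. Their route to convergence of the whole sequence needs a penalty that keeps the iterates away from the boundary, which excludes TV [11, Appendix B.3]. Adly et al. [1] obtain convergence to a critical point under the Kurdyka-Łojasiewicz property. They require the majorant to exceed the objective by a positive definite quadratic, whereas the EM majorant is exact at all positive multiples of $x^k$. Chen et al. [4] allow boundary limits for standard Bregman proximal methods, with subanalytic objectives whose nonsmooth part is convex. For non-convex problems, these results give stationarity only.

Generic convergence to local minima is proved in [2, 6, 7] for Euclidean methods on definable functions, using active manifolds. Under our hypotheses no active manifold need exist, and the iterates never reach the face that contains a boundary limit.

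## 3. Convergence of EM-Type Algorithms for Poisson Data.

We make the following assumption on the penalty.

**Assumption A.** $H$ is lower semicontinuous, bounded below, and finite at some positive point. At every $\bar x\in\operatorname{dom}H$ with a zero coordinate, two conditions hold.

(A1) There are $\hat x>0$ and $L,\delta>0$ such that $H((1-t)x+t\hat x)\le H(x)+Lt$ for $\|x-\bar x\|<\delta$ and $0\le t\le\delta$.

(A2) For every $K$ there are $\rho,\delta>0$ such that

$$H(x')\ge H(x)+g\cdot(x'-x)-\tfrac\rho2\|x'-x\|^2\tag{2}$$

whenever $x>0$ and $x'$ are within $\delta$ of $\bar x$, $H(x)<H(\bar x)+\delta$, and $g$ is a Fréchet subgradient of $H$ at $x$ with $\|g\|\le K$.

Condition (A2) is a form of prox-regularity [15, Chapter 13].

**Remark 1.** Conditions (A1) and (A2) are void if $H$ includes a positive lower bound on the pixels. They hold for convex $H$, with any positive $\hat x\in\operatorname{dom}H$. They also hold for the following two families, where the $D_\nu$ are difference operators whose common kernel consists of the constant images.

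First, let $J=\Theta(\|D_1x\|,\dots,\|D_nx\|)$, with $\Theta$ of class $C^2$ and nondecreasing in each variable. Then $J$ is locally Lipschitz, which gives (A1). Also, $J(x')-J(x)$ differs from the convex function $x'\mapsto\sum_\nu\partial_\nu\Theta\,(\|D_\nu x'\|-\|D_\nu x\|)$ by $O(\|x'-x\|^2)$, locally uniformly. This gives (A2). The family contains TV. It also contains the discrete Mumford-Shah TV penalty once the edge variable $v$ is minimized out. That minimization is a strongly convex quadratic problem, and $\partial_\nu\Theta=v_\nu^2>0$ by the discrete maximum principle.

Second, let $J=\sum_\nu\|D_\nu x\|^p$ with $0\le p<1$ and $0^0=0$. Then (A1) holds with $\hat x=\mathbf 1$. Let $J_0$ be the sum of the terms vanishing at $\bar x$, and let $V$ be the subspace $\{J_0=0\}$. Near $\bar x$, the function $J-J_0$ is smooth and $J_0\ge\text{const}\cdot\operatorname{dist}(\cdot,V)^p$. For small $\delta$, the point $x$ in (A2) lies in $V$. For $p=0$ this follows from the bound on $H(x)$. For $p>0$ it follows from the bound on $g$, by differentiating along the component of $x$ normal to $V$. Hence $g-\beta\nabla(J-J_0)(x)$ is bounded and orthogonal to $V$, and the lower bound on $J_0$ gives (2).

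We fix $J$, $\beta$ and $y$, and consider three settings. In each, a parameter $\omega$ ranges over an open orthant.

**(a)** $A$ is fixed and $\omega=c$.

**(b)** $c=s$, and $\omega$ consists of the positive entries of $A$, whose positions are fixed. Every pixel lies on a ray with $y_i=0$.

**(c)** $c=s$, $M\ge2$, and $\omega=A$ has only positive entries. For every nonconstant $x\in\operatorname{dom}H$,

$$\liminf_{t\uparrow1}\frac{H(tx)-H(x)}{1-t}<0.\tag{3}$$

In (b) and (c) the objective is exactly (1). Condition (3) holds for TV, for Mumford-Shah TV, and for the second family above with $p>0$.

We call $x^*$ a *strong local minimum* if $E(x)\ge E(x^*)+\alpha\|x-x^*\|^2$ near $x^*$ for some $\alpha>0$.

**Theorem 3.1.** *Let Assumption A hold. In each of the settings (a), (b), (c), the following statements hold for almost every $\omega$.*

*(i) Every run converges to a point $x^*$ that is stationary, in the sense that for some $\rho$*

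$$E(x)\ge E(x^*)-\tfrac\rho2\|x-x^*\|^2\quad\text{for all }x.\tag{4}$$

*If the run is exact, then $\|x^k-x^*\|=O(\lambda^k)$ for some $\lambda<1$. If $x^*$ is a local minimum, it is strong. If $J$ is convex, $x^*$ is the unique global minimum.*

*(ii) Let $\sigma_k>0$ be nonincreasing and summable, with $\sigma_{k+1}/\sigma_k\to1$. Let $\xi^k$ be bounded i.i.d. random vectors whose law gives no mass to any affine hyperplane. Let $\varepsilon^k=\sigma_k\xi^k>-c$, and let $x^{k+1}$ be chosen as a measurable function of $\xi^0,\dots,\xi^k$. Then for every $x^0>0$, almost surely, $x^*$ is a strong local minimum and $\|x^k-x^*\|=O(\sigma_k)$.*

*(iii) If $J$ is $C^2$ on a neighborhood of $\mathbf R^N_+$, then for almost every $x^0>0$, every exact run from $x^0$ converges to a strong local minimum.*

The errors in (ii) can be as small as we like, for example $\sigma_k=\sigma_0/(k+1)^2$ with any small $\sigma_0>0$. The proof occupies the rest of this section.

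### 3.1. Cluster Points are Fixed Points.

**Lemma 3.2.** *The steps of a run are well defined, and its iterates are positive and lie in a compact subset of $\Omega$. The values $E(x^k)$ converge. If $x^{k_n}\to\bar x$, then $\bar x$ is a fixed point and $H(x^{k_n})\to H(\bar x)$.*

*Proof.* The coordinates of $c+\varepsilon^k$ have a common lower bound $c_0>0$. The function minimized in step $k$ is therefore at least $\inf H+c_0\|x\|_1-Y\log\|x\|_1$. It is lower semicontinuous, and infinite unless $x>0$. So minimizers exist and are positive. Comparison with one positive point of $\operatorname{dom}H$ bounds them uniformly in $k$.

Let $\pi_i(x)$ be the probability vector $(A_{ij}x_j/(Ax)_i)_j$, so that $e=\sum_{i\in\mathcal I}y_i\pi_i$. For positive $x,x'\in\operatorname{dom}H$, expanding the logarithms gives the proximal form of EM [5],

$$Q(x'|x)-Q(x|x)=E(x')-E(x)+\sum_{i\in\mathcal I}y_i\,\mathrm{KL}(\pi_i(x),\pi_i(x')),$$

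where KL is the Kullback-Leibler divergence. Thus, for $k\ge1$,

$$E(x^{k+1})+\sum_{i\in\mathcal I} y_i\,\mathrm{KL}(\pi_i(x^k),\pi_i(x^{k+1}))\le E(x^k)+O(\|\varepsilon^k\|).$$

Since $E$ is bounded below on bounded sets, $E(x^k)$ converges and the divergences tend to zero. By Pinsker's inequality, $e(x^{k+1})-e(x^k)\to0$. Also $\ell(x^k)$ is bounded below, so the iterates stay in a compact subset of $\Omega$.

Let $x^{k_n}\to\bar x$. Then $e(x^{k_n-1})\to e(\bar x)$. If $\bar x_j=0$, the term $-e_j(x^{k_n-1})\log x_j^{k_n}$ is eventually nonnegative. Minimality of $x^{k_n}$ therefore gives, for every $x>0$,

$$\limsup_nH(x^{k_n})+c\cdot\bar x-\sum_{j:\,\bar x_j>0}e_j(\bar x)\log\bar x_j\le Q(x\,|\,\bar x).$$

By (A1), this extends to all $x\ge0$. Taking $x=\bar x$ and using lower semicontinuity, we get $H(x^{k_n})\to H(\bar x)<\infty$. The inequality then says that $\bar x$ is a fixed point. $\square$

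### 3.2. Fixed Points are Generically Nondegenerate.

We first show that the parameter acts on every pixel of a fixed point.

**Lemma 3.3.** *For almost every $\omega$, the map $x\mapsto\nabla_\omega f(x,\omega)$ has an injective derivative at every fixed point, and takes different values at different fixed points.*

*Proof.* In (a) the map is the identity. In (b) and (c), put $\tau_i=y_i/(Ax)_i$ for $i\in\mathcal I$ and $\tau_i=0$ otherwise. Then

$$\frac{\partial f}{\partial A_{ij}}=(1-\tau_i)x_j,\qquad\sum_jA_{ij}\frac{\partial f}{\partial A_{ij}}=(Ax)_i-y_i .$$

So $\nabla_\omega f$ determines $Ax$, then $\tau$, and then every pixel lying on a ray with $\tau_i\ne1$, by smooth formulas. It suffices to show that, at a fixed point, every pixel lies on such a ray.

In (b), a ray with zero count serves. In (c), the claim can fail only if $Ax=y$. In that case $s\cdot x=Y$, and

$$0\le Q(tx|x)-Q(x|x)=H(tx)-H(x)+Y(t-1-\log t).$$

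By (3), $x$ is constant, so $A\mathbf 1$ is parallel to $y$. For $M\ge2$, such matrices form a null set. $\square$

Next we parametrize subgradients by the Minty map. Its use for second-order analysis follows Rockafellar [14], and its use for generic nondegeneracy follows Drusvyatskiy and Lewis [8].

For an index set $P$, let $H_P$ equal $H$ on vectors supported in $P$, and $+\infty$ elsewhere. Let $F$ be any proper function among the $H_P$; these include $H$. For an integer $\rho\ge1$, put $\kappa=\rho+1$ and

$$\Gamma_\rho(F)=\{(x,g):F(x')\ge F(x)+g\cdot(x'-x)-\tfrac\rho2\|x'-x\|^2\text{ for all }x'\}.$$

This set is closed. For fixed $x$ the admissible $g$ form a convex set, and $g_j$ may be decreased whenever $x_j=0$. Since $F$ is bounded below, the inequality on a ball around $x$ implies the global one with a larger $\rho$. The new $\rho$ depends only on the old one, the radius, and upper bounds for $F(x)$ and $\|g\|$.

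Let $\tilde F$ be the closed convex hull of $F+\frac\rho2\|\cdot\|^2$, and let $\psi$ be the conjugate of $\tilde F+\frac12\|\cdot\|^2$. Then $X=\nabla\psi$ is the proximal map of $\tilde F$. It takes values in $\mathbf R^N_+$ and satisfies [15, Chapter 12]

$$\|X(p)-X(p')\|^2\le(p-p')\cdot(X(p)-X(p')).\tag{5}$$

For all $x$ and $p$,

$$F(x)\ge p\cdot x-\psi(p)-\tfrac\kappa2\|x\|^2.\tag{6}$$

If $(x,g)\in\Gamma_\rho(F)$, then $F+\frac\rho2\|\cdot\|^2$ has an affine minorant of slope $g+\rho x$ that is exact at $x$. Hence, for $p=g+\kappa x$, we have $X(p)=x$ and equality in (6).

For an index set $Z$ and $\delta\ge0$, define the closed sets

$$\mathcal C_{Z,\delta}=\{g+\kappa x:\ x_Z=0,\ (x,g+\delta\mathbf 1_Z)\in\Gamma_\rho(F)\}=\mathcal C_{Z,0}-\delta\mathbf 1_Z.$$

They decrease as $\delta$ grows, and all lie in $\mathcal C:=\mathcal C_{\emptyset,0}$. Put

$$\Psi(p,\omega)=p-\kappa X(p)+\nabla_xf(X(p),\omega).$$

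A zero $p\in\mathcal C$ of $\Psi(\cdot,\omega)$ is called *regular* if:

(R1) $X$ is differentiable at $p$;

(R2) $p$ is a Lebesgue density point of $\mathcal C_{Z,\delta}$ for some $\delta>0$, where $Z=\{j:X_j(p)=0\}$;

(R3) $\partial_p\Psi(p,\omega)$ is invertible.

Regular zeros are isolated, so there are at most countably many.

**Lemma 3.4.** *For almost every $\omega$, the following hold.*

*1. If $x$ is a fixed point and $(x,-\nabla f(x))\in\Gamma_\rho(H_P)$ for some $P$ and $\rho$, then the zero $p=\kappa x-\nabla f(x)$ is regular.*

*2. Different fixed points have different values of $E$.*

*Proof.* We discard the null set of Lemma 3.3.

1\. Fix $P$ and $\rho$. By Rademacher's theorem, (R1) fails only on a null set. If $Z\neq\emptyset$, each line parallel to $\mathbf 1_Z$ meets the Borel set $\mathcal C_{Z,0}\setminus\bigcup_{n}\mathcal C_{Z,1/n}$ at most once, so this set is null. If $Z=\emptyset$, it is empty. By the density theorem, (R2) fails only on a null subset of $\mathcal C$.

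Consider a pair $(p,\omega)$ as in the statement. By Lemma 3.3, we can split the coordinates as $\omega=(a,a')$, with $a\in\mathbf R^N$ and $\partial_a\nabla_xf$ invertible. Locally, the equation $g+\nabla_xf(x,a,a')=0$ is equivalent to $a=\chi(x,g,a')$ for a smooth $\chi$. The parameters of all nearby zeros of $\Psi$ are therefore given by the Lipschitz map

$$\Phi(p,a')=\big(\chi(X(p),p-\kappa X(p),a'),\,a'\big)$$

between spaces of equal dimension. Where (R1) holds, $\Phi$ is differentiable, and the $p$-derivative of its first component is $-(\partial_a\nabla_xf)^{-1}\partial_p\Psi$. So a non-regular zero corresponds to a point of a fixed null set, or to a point where the Jacobian of $\Phi$ vanishes. By the area formula [9, Chapter 3], both sets have null images. Countably many neighborhoods and pairs $(P,\rho)$ cover all cases.

2\. Let $x$ be a fixed point with support $P$. Minimality of $x$ for $Q(\cdot|x)$, together with $e_j(x)/x_j=r_j(x)$ on $P$, gives $(x,-\nabla f(x))\in\Gamma_\rho(H_P)$ for some $\rho$. If $\omega$ satisfies part 1, the corresponding $p$ is the only zero of $\Psi(\cdot,\omega)$ in some closed ball $U$ with rational center and radius.

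Suppose such an $\omega$ has two fixed points $x\ne x'$ of equal energy. Label $\omega$ by the two triples $(P,\rho,U)$ and $(P',\rho',U')$. There are countably many labels, so it suffices to show that the set $\mathcal N$ of parameters with a given label is null.

Let $\omega_n\to\omega$ within $\mathcal N$. By compactness and uniqueness, the corresponding zeros satisfy $p_n\to p$. Since $\Psi(p_n,\omega)=O(\|\omega_n-\omega\|)$, (R3) gives $p_n-p=O(\|\omega_n-\omega\|)$. The inequalities defining $\Gamma_\rho$, used at $x$ and at $x_n$, give

$$H(x_n)-H(x)=-\nabla_xf(x,\omega)\cdot(x_n-x)+O(\|p_n-p\|^2).$$

Consequently

$$E(x_n,\omega_n)-E(x,\omega)=\nabla_\omega f(x,\omega)\cdot(\omega_n-\omega)+O(\|\omega_n-\omega\|^2).$$

Subtracting the same formula for $x'$, we obtain

$$\big(\nabla_\omega f(x,\omega)-\nabla_\omega f(x',\omega)\big)\cdot(\omega_n-\omega)=O(\|\omega_n-\omega\|^2).$$

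The first factor is nonzero by Lemma 3.3. Thus $\mathcal N$ is tangent to a hyperplane at each of its points, and has outer density zero there. By the density theorem, it is null. $\square$

From now on, $\omega$ satisfies Lemma 3.4.

### 3.3. Every Run Converges to a Stationary Point.

By Lemma 3.2, the cluster points of a run are fixed points of equal energy. By Lemma 3.4, there is only one. Hence $x^k\to x^*$ and $H(x^k)\to H(x^*)$.

A fixed point with zero pixels need not be stationary, so a further argument is needed. Let $P$ be the support of $x^*$ and $Z$ its complement, and put

$$r^*=r(x^*),\qquad g^*=r^*-c,\qquad g^{k+1}=\frac{e(x^k)}{x^{k+1}}-c-\varepsilon^k.\tag{7}$$

By minimality, $g^k$ is a Fréchet subgradient of $H$ at $x^k$. Clearly $g^k_P\to g^*_P$.

**Lemma 3.5.** *The sequence $g^k$ is bounded. There is an integer $\rho$ such that $\Gamma_\rho(H)$ contains $(x^*,g^*)$, and contains $(x^k,g^k)$ for all large $k$.*

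*Proof.* Suppose $Z=\emptyset$. Minimality of $x^k$ and Taylor's formula for the logarithm give (2) for $(x^k,g^k)$ on a fixed ball, with a fixed constant. The claim follows because $\Gamma_\rho(H)$ is closed.

Suppose $Z\ne\emptyset$. By (A1), $g^k\cdot(\hat x-x^k)\le L$ for large $k$. For $j\in Z$, $g_j^k$ is bounded below and $\hat x_j-x_j^k\to\hat x_j>0$. So $g^k$ is bounded, and (A2) gives $(x^k,g^k)\in\Gamma_\rho(H)$ for a fixed $\rho$ and large $k$. All cluster points of $g^k$ then lie in the closed convex set $\mathcal G=\{g:(x^*,g)\in\Gamma_\rho(H)\}$.

We now use an averaged form of the classical ratio argument for EM [17]. For each $n$, choose $m>n$ with $x^m_Z\le x^n_Z$. For $j\in Z$, the ratios

$$\frac{x_j^k}{x_j^{k+1}}=\frac{g_j^{k+1}+c_j+\varepsilon_j^k}{r_j(x^k)},\qquad n\le k<m,$$

have product at least one, and hence arithmetic mean at least one. Let $\hat g$ be a cluster point, as $n\to\infty$, of the means of $g^{n+1},\dots,g^m$. Then $\hat g\in\mathcal G$, $\hat g_P=g^*_P$ and $\hat g_Z\ge g^*_Z$. Decreasing the coordinates in $Z$ gives $g^*\in\mathcal G$. $\square$

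Since $f$ is convex and $g^*=-\nabla f(x^*)$, this proves (4).

### 3.4. The Iteration is Hyperbolic at its Limit.

We use $X$, $\psi$ and $\mathcal C_{Z,\delta}$ for $F=H$ and the $\rho$ of Lemma 3.5. The zero $p^*=g^*+\kappa x^*$ is regular. Fix $\delta$ as in (R2). Then $p^*\in\mathcal C_{Z,\delta}$ and

$$\operatorname{dist}(p^*+q,\mathcal C_{Z,\delta})=o(\|q\|).\tag{8}$$

The matrix $S=X'(p^*)$ is symmetric, being a second derivative of $\psi$. For $j\in Z$, the function $X_j\geq0$ vanishes at $p^*$, so the rows and columns of $S$ indexed by $Z$ are zero. Let $W=\nabla^2f(x^*)$. The invertible matrix $R=\partial_p\Psi=I-\kappa S+WS$ is then block triangular, and its $P\times P$ block is invertible.

We identify $\mathbf R^P$ with the vectors supported in $P$. Unless stated otherwise, $S,W,R$ now denote the $P\times P$ blocks. Define

$$T=SR^{-1},\qquad\Lambda=\operatorname{diag}(r_j^*/x_j^*)_{j\in P},\qquad C=\Lambda-W,\qquad B=CT.$$

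The matrix $T$ is symmetric, because $R^TS=SR$. Also $C\succeq0$, because Jensen's inequality gives

$$h\cdot Wh=\sum_{i\in\mathcal I}y_i\Big(\sum_{j\in P}\pi_{ij}(x^*)h_j/x_j^*\Big)^2\le h\cdot\Lambda h.$$

**Lemma 3.6.** *The eigenvalues of $B$ lie in $(-\infty,-1]\cup[0,\infty)$. Either $x^*$ is a strong local minimum, or it is not a local minimum and $B$ has an eigenvalue $b\le-1$.*

*Proof.* Expanding $\psi$ at $p^*$ in (6), with the full matrix $S$, gives

$$H(x^*+h)-H(x^*)-g^*\cdot h\ge q\cdot h-\tfrac12q\cdot Sq-\tfrac\kappa2\|h\|^2+o(\|q\|^2).\tag{9}$$

Equality holds if $p^*+q\in\mathcal C$ and $x^*+h=X(p^*+q)$.

Let $q\in\mathbf R^P$ and $u=Rq$. By (8), there are points $p(t)=p^*+tq+o(t)$ in $\mathcal C_{Z,\delta}$. The points $x(t)=X(p(t))=x^*+tSq+o(t)$ are supported in $P$. The equality case of (9), with $Sq=Tu$ and $Sq\cdot Rq=u\cdot Tu$, yields

$$E(x(t))-E(x^*)=\tfrac{t^2}2\,u\cdot Tu+o(t^2),$$

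$$Q(x(t)|x^*)-Q(x^*|x^*)=\tfrac{t^2}2\,u\cdot(T+TCT)u+o(t^2).$$

So $T\succeq0$ if $x^*$ is a local minimum. Since $x^*$ is a fixed point, $T+TCT\succeq0$ in all cases.

Suppose $T\succeq0$ but $x^*$ is not a strong local minimum. Then $E(x^*+t_nh_n)\le E(x^*)+o(t_n^2)$ for some $t_n\downarrow0$ and unit vectors $h_n\to h$. Applying (9) to $t_nh_n$ and $t_nq$ gives, with the full matrices,

$$q\cdot h-\tfrac12q\cdot Sq-\tfrac\kappa2\|h\|^2+\tfrac12h\cdot Wh\le0\quad\text{for all }q\in\mathbf R^N.$$

This forces $h\perp\ker S$, so $h=Sq$ for some $q\in\mathbf R^P$. For this $q$ and $u=Rq$, the inequality reads $u\cdot Tu\le0$. Hence $h=Tu=0$, a contradiction. Thus local minimality, strong local minimality and $T\succeq0$ are equivalent.

The nonzero eigenvalues of $B$ are those of the symmetric matrix $B_0=C^{1/2}TC^{1/2}$. Since $B_0+B_0^2=C^{1/2}(T+TCT)C^{1/2}\succeq0$, none lies in $(-1,0)$. If none is negative, the symmetric matrices $T(I+tB)$, $0\le t\le1$, have constant rank and hence constant signature. The matrix at $t=1$ is positive semidefinite, so $T\succeq0$. $\square$

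The next lemma is the main step at the boundary. The subgradients $g^k_Z$ need not approach $g_Z^*$, so $X$ cannot be linearized along the run. We instead compare each iterate with a point of the limiting face supplied by (8). Put

$$p^k=g^k+\kappa x^k,\qquad q^k=(p^k-p^*)_P,\qquad u^k=Rq^k,\qquad\mu_k=\Big(\sum_{j\in Z}r^*_jx_j^k\Big)^{1/2}.$$

The last three sequences tend to zero.

**Lemma 3.7.** *We have $\|x^k-x^*\|=O(\|u^k\|+\mu_k)$. For some $\theta_0<1$,*

$$\mu_{k+1}\le\theta_0\mu_k+o(\|u^{k+1}\|),\tag{10}$$

$$(I+B)u^{k+1}=Bu^k-\varepsilon^k_P+O(\mu_k)+o(\|u^k\|+\|u^{k+1}\|).\tag{11}$$

*Proof.* By (8), choose $\tilde p=p^*+q^k+o(\|q^k\|)$ in $\mathcal C_{Z,\delta}$. The point $\tilde x=X(\tilde p)=X(\tilde p+\delta\mathbf 1_Z)$ satisfies $\tilde x_Z=0$ and $\tilde x=x^*+Sq^k+o(\|q^k\|)$. Apply (5) to $p^k$ and $\tilde p+\delta\mathbf 1_Z$. Young's inequality on the coordinates in $P$ gives

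$$\tfrac12\|x^k-\tilde x\|^2\le\Sigma_k+o(\|q^k\|^2),\qquad\Sigma_k=\sum_{j\in Z}(p_j^k-\tilde p_j-\delta)x_j^k.\tag{12}$$

For $j\in Z$ we have $\tilde p_j=r_j^*-c_j+o(1)$. By (7), also $p_j^kx_j^k=e_j(x^{k-1})-(c_j+o(1))x_j^k$. Therefore

$$\Sigma_k=(1+o(1))\mu_{k-1}^2-\sum_{j\in Z}(r_j^*+\delta+o(1))x_j^k.$$

The left side of (12) is nonnegative and $\delta>0$, so $\mu_k^2\le\theta_0^2\mu_{k-1}^2+o(\|q^k\|^2)$ for some $\theta_0<1$. This proves (10).

Since $p^k$ is bounded, we also have $\Sigma_k=O(\mu_k^2)$. Then (12) gives

$$h^k:=(x^k-x^*)_P=Sq^k+o(\|q^k\|)+O(\mu_k),\tag{13}$$

which implies the first assertion.

Finally, expand $g^{k+1}+c+\varepsilon^k=x^kr(x^k)/x^{k+1}$ on $P$:

$$q^{k+1}-\kappa h^{k+1}+\varepsilon^k_P=Ch^k-\Lambda h^{k+1}+O(\|h^k\|^2+\|h^{k+1}\|^2+\mu_k^2).$$

Insert (13), and use (10) to remove $\mu_{k+1}$. The identities $I-\kappa S+\Lambda S=(I+B)R$ and $CS=BR$ give (11). $\square$

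Write $u=u_++u_-$ along the spectral subspaces of $B$ for $[0,\infty)$ and $(-\infty,-1]$. The following estimate is of standard Lyapunov-Perron type. It does not require $B$ or $I+B$ to be invertible.

**Lemma 3.8.** *Given $B$ as above, $\theta_0<1$ and $K_0$, there are $\eta>0$, $\lambda\in(0,1)$ and $K_1$ with the following property. Let $\gamma\ge0$, $\sigma_k>0$ and $\lambda\le\sigma_{k+1}/\sigma_k\le1$. Let $u^k\in\mathbf R^P$ and $\mu_k\ge0$ be any sequences such that $n_k=\|u^k\|+\mu_k$ is bounded and, for $k\ge0$,*

$$\mu_{k+1}\le\theta_0\mu_k+\eta(n_k+n_{k+1}),$$

$$\|(I+B)u^{k+1}-Bu^k\|\le K_0\mu_k+\eta(n_k+n_{k+1})+\gamma\sigma_k.$$

*Then $n_k\le K_1\big((\|u^0_+\|+\mu_0)/\sigma_0+\gamma\big)\sigma_k$ for all $k\ge0$.*

*Proof.* The map $(I+B)^{-1}B$ on the first subspace and the map $B^{-1}(I+B)$ on the second have spectra in $[0,1)$. Choose norms $|\cdot|$ on the two subspaces in which both maps have norm at most some $\theta\in(\theta_0,1)$. Put

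$$\lambda=\tfrac{1+\theta}2,\qquad\eta'=\tfrac{1-\theta}{12},\qquad a_k=|u_+^k|+K\mu_k,\qquad b_k=|u_-^k|,\qquad d_k=a_k+b_k.$$

Take $K$ large enough to absorb the term $K_0\mu_k$, and then take $\eta$ small. For a constant $K'$, we obtain

$$a_{k+1}\le\theta a_k+\phi_k,\qquad b_k\le\theta b_{k+1}+\phi_k,\qquad\phi_k=\eta'(d_k+d_{k+1})+K'\gamma\sigma_k.$$

For $t>0$, the sequence $\sigma_k+t$ obeys the same ratio bounds as $\sigma_k$, and $\Xi=\sup_kd_k/(\sigma_k+t)$ is finite. Iterate the first inequality back to $k=0$ and the second forward to infinity. This gives

$$\Xi\le\frac{a_0}{\sigma_0}+\Big(\frac1{\lambda-\theta}+\frac1{1-\theta}\Big)(2\eta'\Xi+K'\gamma)=\frac{a_0}{\sigma_0}+\frac\Xi2+\frac{3K'\gamma}{1-\theta}.$$

Solve for $\Xi$ and let $t\downarrow0$. $\square$

*Proof of Theorem 3.1(i).* Convergence and (4) were proved in section 3.3. For an exact run, Lemma 3.7 lets us apply Lemma 3.8 to a tail of the run, with $\gamma=0$ and $\sigma_k=\lambda^k$. This gives the rate. By Lemma 3.6, a limit that is a local minimum is strong. If $J$ is convex, (4) makes $x^*$ a global minimum, and a strong minimum of a convex function is unique. $\square$

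### 3.5. Saddle Points are Avoided.

Regular zeros are countable, so only countably many pairs $(x^*,\rho)$ arise in Lemma 3.5. Fix one for which $x^*$ is not a strong local minimum. Then $B$ has an eigenvalue $b\le-1$. It suffices to exclude convergence with this pair.

*Proof of Theorem 3.1(ii).* For every run, Lemmas 3.7 and 3.8 give $\|u^k\|+\mu_k=O(\sigma_k)$. This proves the rate. Dividing (10) by $\sigma_{k+1}$ gives $\limsup\mu_k/\sigma_k\le\theta_0\limsup\mu_k/\sigma_k$, so $\mu_k=o(\sigma_k)$. Hence

$$(I+B)u^{k+1}=Bu^k-\sigma_k\xi_P^k+o(\sigma_k).\tag{14}$$

We show that convergence to the fixed saddle point would let the past errors predict the future ones. This idea comes from stochastic approximation; see [3, 13].

Let $\zeta\ne0$ satisfy $B^T\zeta=b\zeta$, and put $\vartheta=(1+b)/b\in[0,1)$. Using the fixed pair $(x^*,\rho)$ in the definition of $u^k$, define on the whole probability space

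$$V_k=\frac{b\,\zeta\cdot u^k}{\sigma_k}-\sum_{l\ge0}\vartheta^l\,\zeta\cdot\xi_P^{k+l}.$$

If the run converges with this pair, then $V_k$ is bounded, and (14) gives $V_k=\vartheta V_{k+1}+o(1)$. Hence $V_k\to0$.

On the other hand, $u^k$ is a function of $\xi^0,\dots,\xi^{k-1}$. So $V_k+\zeta\cdot\xi_P^k$ is independent of $\xi^k$. For every $t>0$, it follows that

$$\mathbb P(V_k\to0)\le\liminf_k\mathbb P(|V_k|\le t)\le\sup_{a\in\mathbf R}\mathbb P(|\zeta\cdot\xi_P^0-a|\le t).$$

The law of $\zeta\cdot\xi^0_P$ has no atoms, so the right side tends to zero as $t\downarrow0$. $\square$

For (iii) we follow the scheme of [10, 12]: a local stable set is null, and so are its preimages. Both steps need a proof here, because the update may be multivalued and is constant along positive multiples of an image.

*Proof of Theorem 3.1(iii).* Derivatives of $H$ now mean those of $\beta J$. Every exact run satisfies

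$$G(x^{k+1})=e(x^k),\qquad G(x)=x\,(\nabla H(x)+c).\tag{15}$$

*Step 1: the local stable set is null.* Since $p^*\in\mathcal C_{Z,\delta}$, we have $\partial_jH(x^*)+c_j\ge r_j^*+\delta$ for $j\in Z$. For $p\in\mathcal C_{Z,\delta}$, we have $p_P=\nabla_PH(X(p))+\kappa X_P(p)$. By (8) this identity can be differentiated at $p^*$, which gives $I=(\nabla^2_{PP}H(x^*)+\kappa I)S$. Hence $T^{-1}=\nabla^2_{PP}H(x^*)+W$.

Take two sequences satisfying (15) in a small ball $U$ centered at $x^*$, and let $\Delta^k$ be their difference. Up to errors bounded by $\|\Delta^k\|+\|\Delta^{k+1}\|$ times a factor that tends to zero with the radius,

$$(\partial_jH(x^*)+c_j)\Delta_j^{k+1}=r_j^*\Delta_j^k\qquad(j\in Z),$$

$$(T^{-1}+C)\Delta_P^{k+1}=C\Delta_P^k+O(\|\Delta_Z^k\|+\|\Delta_Z^{k+1}\|).$$

For small $U$, Lemma 3.8 therefore applies with $u^k=T^{-1}\Delta_P^k$, $\mu_k=\|\Delta_Z^k\|$ and $\gamma=0$. At $k=0$ it gives $\|\Delta^0\|\le\text{const}\cdot(\|u_+^0\|+\|\Delta_Z^0\|)$.

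Let $\mathcal W(U)$ be the set of initial points of such sequences. We have shown that the linear map $x\mapsto((T^{-1}x_P)_+,x_Z)$ has a Lipschitz inverse on $\mathcal W(U)$. Its range has dimension less than $N$, so $\mathcal W(U)$ is null.

*Step 2: rescalings.* We pass to the variable $w=\log x$. The Hessian of $w\mapsto\ell(\exp w)$ is $\sum_{i\in\mathcal I}y_i(\operatorname{diag}\pi_i-\pi_i\pi_i^T)$. Its kernel is the space $\mathcal L$ of vectors that are constant on each ray in $\mathcal I$, whatever $w$ is. So the gradient $w\mapsto e(\exp w)$ is invariant under translations by $\mathcal L$, and is a submersion into an affine space $\mathcal A$ parallel to $\mathcal L^\perp$.

Let $U'$ be the concentric ball of half the radius. Let $\mathcal W_0$ consist of the points $\log x+d$, where $d\in\mathcal L$ and $x$ starts an exact run contained in $U'$. For $d$ in a fixed small ball of $\mathcal L$, replacing $x$ by $x\exp d$ preserves (15) and keeps the sequence in $U$. Thus countably many translates of $\log(\mathcal W(U)\cap\{x>0\})$ cover $\mathcal W_0$. So $\mathcal W_0$ is null and $\mathcal L$-invariant.

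*Step 3: preimages.* Let $\mathcal W$ be null and $\mathcal L$-invariant. Let $\mathcal W'$ be the set of $\log x$ such that some exact step from $x$ lands in $\exp\mathcal W$. This set is $\mathcal L$-invariant, and we claim that it is null.

Put $\varphi(w)=H(\exp w)+c\cdot\exp w$. Let $a^1,a^2$ be values of $e$ at positive points, and let $w^m$ minimize $\varphi(w)-a^m\cdot w$ for $m=1,2$. Suppose $w^1,w^2$ lie in a fixed bounded set, and put $\Delta=a^1-a^2$. Global minimality of both points and Taylor's formula give, for a uniform $K\ge1$ and $0\le t\le1$,

$$\varphi(w^2)-\Delta\cdot(w^1-w^2)+t\,a^1\cdot\Delta\le\varphi(w^2+t\Delta)\le\varphi(w^2)+t\,a^2\cdot\Delta+Kt^2\|\Delta\|^2.$$

Take $t=1/(2K)$. Since $\Delta\perp\mathcal L$, we obtain $\|\Delta\|\le4K\|\Pi(w^1-w^2)\|$, where $\Pi$ is the projection onto $\mathcal L^\perp$.

By Fubini's theorem, $\Pi\mathcal W$ is null in $\mathcal L^\perp$. The values of $e$ that lead into $\exp\mathcal W$ lie in countably many Lipschitz images of subsets of $\Pi\mathcal W$, so they form a null subset of $\mathcal A$. Its preimage under a submersion is null, which proves the claim.

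Define $\mathcal W_{n+1}=\mathcal W_n'$. An exact run converging to $x^*$ eventually stays in $U'$. Hence $\log x^0$ lies in the null set $\bigcup_n\mathcal W_n$. $\square$

**Remark 2.** In [18], convergence is stated for an equivalent problem with the additional variables $z_{ij}^{k+1}=y_i\pi_{ij}(x^k)$. These are smooth functions of $x^k$ on $\Omega$, so they converge at the same rates. Local minima of the two problems correspond by [18, Theorem 3.1].

## 4. Examples.

All three examples are in setting (a).

### 4.1. Exceptional Parameters Exist.

Let $A=(1\ \ 1)$, $y=1$, $c=s$, and $H=(x_1-\frac12)^3$ on the orthant. Put $\tau_k=x_1^k/(x_1^k+x_2^k)$. An exact step gives $x_2^{k+1}=1-\tau_k$, and $x_1^{k+1}$ solves $t(1+3(t-\frac12)^2)=\tau_k$. The left side is strictly increasing in $t$.

If $\tau_k>\frac12$, then $\frac12<x_1^{k+1}<\tau_k$, and so $\frac12<\tau_{k+1}<\tau_k$. The only possible limit is $\frac12$. Every exact run with $x_1^0>x_2^0$ therefore converges to $(\frac12,\frac12)$. This is not a local minimum, since $E=1+(x_1-\frac12)^3$ on the line $x_1+x_2=1$. Thus (iii) can fail at a particular $\omega$, even for a polynomial penalty.

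### 4.2. Nonsmooth Penalties Need the Random Errors.

We construct an $H$ satisfying Assumption A for which exact runs stop at a non-minimum, for an open set of pairs $(c,x^0)$. Write $x=(u,v)\in\mathbf R^2\times\mathbf R^2$. Let $Ax=(u_1+u_2,\,v_1+v_2)$ and $y=(1,n)$, and put $\pi(u)=u/(u_1+u_2)$.

The block $v$ counts the steps. For $l=1,\dots,4$, let

$$v^l=(l/5,\,1-l/5),\qquad a_l(\tau)=h_l-\tau\log v^l_1-(1-\tau)\log v^l_2 .$$

The slopes of the $a_l$ decrease with $l$. Choose the constants $h_l$ so that $a_l=a_{l+1}$ at $\tau=(2l-1)/10$. The smallest of the four functions is then $a_1$ on $[0,\frac1{20}]$, $a_2$ at $\frac15$, $a_3$ at $\frac25$, and $a_4$ at $\frac35$ and $\frac45$, always by a positive margin.

For $|\gamma|\le\gamma_0$, let $t_2=-36$, $t_3=t_4=36$, and

$$u^1=(1,1),\qquad u^2(\gamma)=(1,2)+t_2\gamma(1,1),\qquad u^3(\gamma)=u^4(\gamma)=(2,1)+t_3\gamma(1,1).$$

Let $H=nh_l+H_l(\gamma)$ at the points $(u^l(\gamma),v^l)$, and $H=+\infty$ elsewhere. Here $H_1=0$ and, for $l\ge2$,

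$$H_l(0)=0,\qquad H_l'(\gamma)=t_l\Big(\sum_{j=1}^2\frac{\pi_j(u^{l-1}(\gamma))}{u^l_j(\gamma)}-2-\gamma\Big).$$

For small $\gamma_0$, $H$ is continuous on its domain, which is a compact subset of the open orthant. So Assumption A holds.

Let $c$ be close to $s$, and put $\bar\gamma=c_1+c_2-2$. For $l\geq2$, suppose the current first block is $u^{l-1}(\bar\gamma)$. The derivative of $Q$ along the $l$-th segment is

$$t_l\Big(\bar\gamma-\gamma+\sum_j\frac{\pi_j(u^{l-1}(\gamma))-\pi_j(u^{l-1}(\bar\gamma))}{u_j^l(\gamma)}\Big).$$

It vanishes at $\gamma=\bar\gamma$. Its $\gamma$-derivative at $\gamma=\bar\gamma=0$ equals $36$ for each $l$; for $l=3,4$, use $\frac{d}{d\gamma}\pi(u^{l-1})=(-4,4)$. So for small $\gamma_0$, the unique minimizer on the segment is $\bar\gamma$.

For large $n$, the terms $na_l$ decide which piece is chosen. Every exact run with $x_3^0/(x_3^0+x_4^0)<\frac1{20}$ then visits $(u^l(\bar\gamma),v^l)$ for $l=1,\dots,4$, and stays at the last point. Along the fourth segment, $dE/d\gamma=36(\bar\gamma-\gamma)$. The limit is a strict maximum of $E$ on that segment.

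### 4.3. Boundary Regularity is Needed.

Let $A=(1\ \ 1\ \ 1)$, $y=1$, and $H=x_3+\min(3x_1+19x_2,\,19x_1)$. This penalty is Lipschitz and nonnegative on the orthant, so only (A2) is in question. For $c=s$,

$$H(x)+c\cdot x=\min(a\cdot x,\,a'\cdot x),\qquad a=(4,20,2),\quad a'=(20,1,2).$$

The step returns $e/a$ whenever $e_2\log20<e_1\log5$. This holds if $x_2\le x_1/2$. The step then divides $x_2/x_1$ by $5$ and $x_1/x_3$ by $2$.

The strict inequality and the contraction of both ratios persist when all $c+\varepsilon^k$ are close to $s$. Every such run with $x_2^0\le x_1^0/2$ therefore converges to $(0,0,1/(1+c_3))$. At that point, the derivative of $E$ in the direction of the second pixel is $c_2-1-c_3<0$. Hence (i) and (ii) fail without (A2), for an open set of $c$.

## 5. Conclusion.

We analyzed EM-Type algorithms for Poisson data with globally solved denoising steps and penalties satisfying Assumption A. For almost every parameter in three settings, the exact iterates converge geometrically to a stationary point, also when the limit has zero pixels. Slowly decaying random errors make the limit a strong local minimum almost surely, and for $C^2$ penalties a random initial image is enough. The theorem does not identify the exceptional parameters, and its rate constants depend on the limit. For a prescribed matrix outside its scope, setting (a) still applies after an arbitrarily small random linear term is added to the objective.
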